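\documentclass[preprint,1p,12pt]{elsarticle}
\usepackage{amssymb,amsmath}
\usepackage{hyperref}

\newcommand{\fcon}[2]{\langle #1,#2\rangle}
\newcommand{\adj}{\mathbin{\&}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\up}{\uparrow}
\newcommand{\down}{\downarrow}
\newcommand{\zero}{\mathbf{0}}
\newcommand{\one}{\mathbf{1}}
\DeclareMathOperator{\supp}{supp}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newdefinition{definition}[theorem]{Definition}
\newdefinition{example}[theorem]{Example}
\newproof{proof}{Proof}

\begin{document}

\begin{frontmatter}

\title{Independent subcontexts and blocks through supports of concepts.
A short proof of the decomposition theorem}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Splitting a fuzzy dataset into unrelated parts should be reflected in its concept
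lattice. Arag\'on, Medina and Ram\'irez-Poussa made this precise for normalized
multi-adjoint contexts over one complete lattice of truth values, whose top element
is a two-sided unit for every conjunctor. Assuming the ascending chain condition on
the concept lattice, they proved that the context decomposes into independent
subcontexts if and only if the concept lattice decomposes into independent blocks.
We give a short proof that looks only at where each concept is non-zero. It uses
neither irreducible elements nor the representation theorem, and it does not need
the chain condition. It also yields a bijection between decompositions into
independent subcontexts and decompositions into independent complete blocks.
\end{abstract}

\begin{keyword}
Formal concept analysis, multi-adjoint concept lattice, independent subcontext,
block, support
\end{keyword}

\end{frontmatter}

\section{Introduction}

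A large table is easier to analyze when it falls into parts that can be treated
separately. To take advantage of such a splitting, one has to know how it affects
the information extracted from the table.

In Formal Concept Analysis (FCA)~\cite{GW}, the table is a context and the
extracted information is its concept lattice. The multi-adjoint
approach~\cite{MOR} extends FCA to graded data, and lets each entry of the table
be evaluated with its own conjunctor.

Decompositions of Boolean contexts are well understood. Disjoint unions of contexts
and horizontal sums of lattices are classical constructions~\cite{GW,MS}. Dubois
and Prade~\cite{DP} characterized independent subcontexts by possibilistic
operators. Gaume, Navarro and Prade~\cite{GNP} read a context as a bipartite graph,
in which concepts are maximal bicliques and independent subcontexts are mutually
disconnected subgraphs. For fuzzy contexts, Arag\'on, Medina and Ram\'irez-Poussa
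studied decompositions through modal operators~\cite{AMRfac,AMRthr}, and
in~\cite{AMR} they defined independent subcontexts and blocks of a lattice. Their
main result~\cite[Theorems~36 and~42, Corollary~43]{AMR} concerns a normalized
context over a complete lattice whose top is a two-sided unit for the conjunctors,
and assumes that the concept lattice satisfies the ascending chain condition. It
states that the context decomposes into independent subcontexts exactly when its
concept lattice decomposes into independent blocks.

The only proof of this result known to us is the original one. In one direction, it
writes each concept as an infimum of meet-irreducible concepts, using the chain
condition and the description of these concepts in~\cite{CMR}. In the other, it
builds partitions of the attributes and objects through several intermediate
results and the representation theorem of~\cite{MOR}.

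In this paper, both directions are obtained from a single rule:
\begin{quote}
\emph{a concept other than the top and the bottom belongs to the same part as every
attribute and every object at which it is non-zero.}
\end{quote}
After one elementary lemma, each direction takes a paragraph. The only facts we
quote are the basic properties of a Galois connection. The chain condition is not
needed, and the two constructions turn out to be mutually inverse once the top and
the bottom are included in every block.

The graph viewpoint is taken from the Boolean case~\cite{GNP}. The notions of block
and independent subcontext come from~\cite{AMR}, where the effect of zero-divisors
was also identified. Our lemma has counterparts in Proposition~28, Lemma~39 and the
proof of Theorem~42 of that paper, and it is proved here from the definitions. The
simplification comes from working with the supports of arbitrary concepts, and from
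treating non-zero entries and zero-divisors as one relation.

Section~\ref{sec:prel} fixes the setting. Sections~\ref{sec:blocks}
and~\ref{sec:sub} restate the two kinds of decomposition as labellings of graphs,
and the latter contains the lemma on supports. Section~\ref{sec:main} proves the
theorem and recovers the explicit formulas of~\cite{AMR}.
Section~\ref{sec:concl} gives conclusions and a question for further study.

\section{Preliminaries}\label{sec:prel}

We recall the framework of~\cite{MOR} in the form used in~\cite{AMR}. Let
$(L,\leq,\bot,\top)$ be a complete lattice.

\begin{definition}
Three binary operations $(\adj,\swarrow,\nwarrow)$ on $L$ form an \emph{adjoint
triple} if, for all $x,y,z\in L$,
$$
x\leq z\swarrow y \iff x\adj y\leq z \iff y\leq z\nwarrow x .
$$
The conjunctor $\adj$ satisfies the \emph{boundary condition} if
$x\adj\top=\top\adj x=x$ for all $x\in L$. It has \emph{zero-divisors} if
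$x\adj y=\bot$ for some $x,y\neq\bot$.
\end{definition}

Since $\bot\leq z\swarrow\top$, adjointness gives $z\nwarrow\bot=\top$, and
similarly $z\swarrow\bot=\top$. Under the boundary condition, it also gives
$z\nwarrow\top=z\swarrow\top=z$.

\begin{definition}
A \emph{multi-adjoint frame} on $L$ is a list of $n$ adjoint triples on $L$. A
\emph{context} $(A,B,R,\sigma)$ consists of non-empty sets $A$ of attributes and
$B$ of objects, a mapping $R\colon A\times B\to L$, and a mapping
$\sigma\colon A\times B\to\{1,\dots,n\}$ that selects a triple
$(\adj_{ab},\swarrow_{ab},\nwarrow_{ab})$ for each pair $(a,b)$. The context is
\emph{normalized} if each row and each column of $R$ has an entry equal to $\bot$
and an entry different from $\bot$.
\end{definition}

\emph{Throughout the paper, all conjunctors of the frame satisfy the boundary
condition and $\cC=(A,B,R,\sigma)$ is a normalized context.} We take $A$ and $B$
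to be disjoint. The sets $A$, $B$ and $L$ may be infinite.

For $g\in L^B$ and $f\in L^A$, put
$$
g^\up(a)=\bigwedge_{b\in B}\bigl(R(a,b)\swarrow_{ab}g(b)\bigr),\qquad
f^\down(b)=\bigwedge_{a\in A}\bigl(R(a,b)\nwarrow_{ab}f(a)\bigr).
$$
A \emph{concept} is a pair $c=\fcon gf$ with $g^\up=f$ and $f^\down=g$. We regard
it as one function on $A\cup B$, writing $c(a)=f(a)$ and $c(b)=g(b)$. It is
determined by its values on $A$, and also by its values on $B$. By adjointness,
\begin{equation}\label{eq:rect}
c(a)\adj_{ab}c(b)\leq R(a,b)\qquad\text{for all } a\in A,\ b\in B.
\end{equation}
Concepts are ordered by $c\preceq d$ if $c(b)\leq d(b)$ for all $b\in B$.

The operators ${}^\up$ and ${}^\down$ form an antitone Galois
connection~\cite{MOR}. As for any such connection between complete
lattices~\cite{DaP}, the concepts form a complete lattice $\cM$, in which
\begin{equation}\label{eq:ops}
\Bigl(\bigvee_i c_i\Bigr)(a)=\bigwedge_i c_i(a),\qquad
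\Bigl(\bigwedge_i c_i\Bigr)(b)=\bigwedge_i c_i(b)
\end{equation}
for $a\in A$ and $b\in B$. In particular, its top $\one$ has value $\top$ on $B$,
and its bottom $\zero$ has value $\top$ on $A$. Moreover,
$\fcon{f^\down}{f^{\down\up}}$ and $\fcon{g^{\up\down}}{g^\up}$ are always
concepts, with $f\leq f^{\down\up}$ and $g\leq g^{\up\down}$.

Taking for $f$ the function with value $x$ at $a$ and $\bot$ elsewhere, we obtain
the \emph{attribute concept} $\alpha(a,x)$. Since $z\nwarrow\bot=\top$, it
satisfies
\begin{equation}\label{eq:alpha}
\alpha(a,x)(a)\geq x,\qquad
\alpha(a,x)(b)=R(a,b)\nwarrow_{ab}x\quad\text{for all } b\in B.
\end{equation}
The \emph{object concept} $\beta(b,y)$ is defined symmetrically. Our hypotheses are
unchanged if attributes and objects are interchanged, together with the two
arguments of each conjunctor. This reverses the order of $\cM$, and is what we mean
by ``dually''.

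\section{Blocks of a bounded lattice as labellings}\label{sec:blocks}

Let $M$ be a lattice with bottom $\zero$ and top $\one$. For $K\subseteq M$, write
$K^*=K\setminus\{\zero,\one\}$. The elements of $M^*$ are called \emph{proper}.

\begin{definition}[\cite{AMR}]
A \emph{block} of $M$ is a sublattice $K\neq M$ such that $K^*$ is non-empty and
contains every proper element comparable with an element of $K^*$. It is
\emph{complete} if $\zero,\one\in K$. A \emph{decomposition into independent
blocks} is a family of blocks $\{K_\lambda\}_{\lambda\in\Lambda}$ whose union is
$M$ and such that $K_\lambda^*\cap K_\mu^*=\varnothing$ for $\lambda\neq\mu$.
\end{definition}

\begin{definition}
A \emph{labelling} of a graph by a set $\Lambda$ is a surjection from its vertices
onto $\Lambda$ that gives the same value to the two ends of each edge. Its
\emph{fibres} are the preimages of the elements of $\Lambda$.
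\end{definition}

We view $M^*$ as a graph in which comparable elements are adjacent.

\begin{proposition}\label{prop:blocks}
If $\{K_\lambda\}_{\lambda\in\Lambda}$ is a decomposition of $M$ into independent
blocks, then $|\Lambda|\geq2$ and the sets $K_\lambda^*$ are the fibres of a
labelling of $M^*$. Conversely, if $q$ is a labelling of $M^*$ by $\Lambda$ and
$|\Lambda|\geq2$, then the sets $K_\lambda=q^{-1}(\lambda)\cup\{\zero,\one\}$ form
a decomposition into independent complete blocks.
\end{proposition}
\begin{proof}
The first statement is the definition, with $|\Lambda|\geq2$ because no block
equals $M$. For the converse, we only have to see that $K_\lambda$ is a sublattice
different from $M$. It misses the other fibres. The meet and the join of
$k\in K_\lambda^*$ with any element are comparable with $k$, so they lie in
$K_\lambda$. Finally, $\{\zero,\one\}$ is closed under both operations.\qed
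\end{proof}

\section{Independent subcontexts and supports of concepts}\label{sec:sub}

The following definition combines Definitions~26 and~29 of~\cite{AMR}. A subcontext
is named by its sets of attributes and objects, and carries the restrictions of $R$
and $\sigma$.

\begin{definition}\label{def:dec}
A \emph{decomposition of $\cC$ into independent subcontexts} is a family
$\{(A_\lambda,B_\lambda)\}_{\lambda\in\Lambda}$, where the $A_\lambda$ partition
$A$ and the $B_\lambda$ partition $B$, such that:
\begin{enumerate}
\item[(D1)] for each $\lambda$, we have $A_\lambda\neq A$, $B_\lambda\neq B$, and
$R(a,b)\neq\bot$ for some $(a,b)\in A_\lambda\times B_\lambda$;
\item[(D2)] if $(a,b)\in A_\lambda\times B_\mu$ with $\lambda\neq\mu$, then
$R(a,b)=\bot$ and $\adj_{ab}$ has no zero-divisors.
\end{enumerate}
\end{definition}

The two requirements in (D2) can be expressed as one.

\begin{definition}
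An attribute $a$ and an object $b$ are \emph{linked} if $x\adj_{ab}y\leq R(a,b)$
for some $x,y\neq\bot$. The \emph{link graph} $\Gamma$ has vertex set $A\cup B$,
and its edges are the linked pairs.
\end{definition}

If $R(a,b)\neq\bot$, then $a$ and $b$ are linked, by taking $x=\top$ and
$y=R(a,b)$. If $R(a,b)=\bot$, they are linked exactly when $\adj_{ab}$ has
zero-divisors. Hence (D2) says that no edge of $\Gamma$ joins two different parts.

\begin{proposition}\label{prop:sub}
A family $\{(A_\lambda,B_\lambda)\}_{\lambda\in\Lambda}$, with
$A_\lambda\subseteq A$ and $B_\lambda\subseteq B$, is a decomposition of $\cC$ into
independent subcontexts if and only if $|\Lambda|\geq2$ and the sets
$A_\lambda\cup B_\lambda$ are the fibres of a labelling of $\Gamma$ by $\Lambda$.
\end{proposition}
\begin{proof}
A decomposition gives a labelling by (D2), and $|\Lambda|\geq2$ by (D1).
Conversely, a labelling gives (D2). Each fibre contains a vertex, whose row or
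column has an entry $R(a,b)\neq\bot$. As $a$ and $b$ are linked, both lie in that
fibre. In particular, every fibre meets $A$ and $B$, and (D1) follows from
$|\Lambda|\geq2$.\qed
\end{proof}

The \emph{support} of a concept $c$ is
$\supp c=\{v\in A\cup B\mid c(v)\neq\bot\}$. For $a\in A$ and $b\in B$, we write
$e_a=\alpha(a,\top)$ and $e_b=\beta(b,\top)$.

\begin{lemma}\label{lem:supp}
The following statements hold.
\begin{enumerate}
\item[(a)] A concept differs from $\one$ if and only if its support meets $A$, and
it differs from $\zero$ if and only if its support meets $B$.
\item[(b)] An attribute and an object are linked if and only if both lie in the
support of some proper concept.
\item[(c)] For each $v\in A\cup B$, the concept $e_v$ is proper and $e_v(v)=\top$.
\end{enumerate}
\end{lemma}
\begin{proof}
(a) Given $a\in A$, choose $b$ with $R(a,b)=\bot$. Since $\one(b)=\top$,
inequality~\eqref{eq:rect} gives $\one(a)=\one(a)\adj_{ab}\top\leq\bot$. So $\one$
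vanishes on $A$, and it is the only such concept, because a concept is determined
by its values on $A$. The statement for $\zero$ is dual.

(b) If $a,b\in\supp c$, they are linked by~\eqref{eq:rect}. Conversely, if
$x\adj_{ab}y\leq R(a,b)$ with $x,y\neq\bot$, then by~\eqref{eq:alpha} the concept
$\alpha(a,x)$ is at least $x$ at $a$ and at least $y$ at $b$. It is proper by (a).

(c) By~\eqref{eq:alpha}, $e_a(a)=\top$ and $e_a(b)=R(a,b)$ for all $b\in B$. Some
entry of this row differs from $\bot$, so $e_a$ is proper by (a). The case of an
object is dual.\qed
\end{proof}

\section{Correspondence between independent subcontexts and blocks of
concepts}\label{sec:main}

By Propositions~\ref{prop:blocks} and~\ref{prop:sub}, it remains to pass between
labellings $p$ of $\Gamma$ and labellings $q$ of $\cM^*$. In both directions we use
the rule
\begin{equation}\label{eq:rule}
p(v)=q(c)\qquad\text{whenever } c\in\cM^* \text{ and } v\in\supp c.
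\end{equation}
We begin with the passage from subcontexts to blocks.

\begin{theorem}\label{th:forward}
If $\{(A_\lambda,B_\lambda)\}_{\lambda\in\Lambda}$ is a decomposition of $\cC$ into
independent subcontexts, then the sets
$$
K_\lambda=\{c\in\cM^*\mid \supp c\subseteq A_\lambda\cup B_\lambda\}
\cup\{\zero,\one\}
$$
form a decomposition of $\cM$ into independent complete blocks.
\end{theorem}
\begin{proof}
Let $p$ be the labelling given by Proposition~\ref{prop:sub}. By
Lemma~\ref{lem:supp}(a) and (b), the support of a proper concept $c$ meets both $A$
and $B$, and each attribute in it is linked to each object in it. Hence $p$ is
constant on $\supp c$. Call its value $q(c)$, so that~\eqref{eq:rule} holds. If
$c\preceq d$ are proper, any object in $\supp c$ also lies in $\supp d$, and so
$q(c)=q(d)$. Moreover, $q$ is surjective because $q(e_v)=p(v)$. Thus $q$ is a
labelling with fibres $K_\lambda^*$, and Proposition~\ref{prop:blocks} applies.\qed
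\end{proof}

In the opposite direction, the blocks need not be complete.

\begin{theorem}\label{th:backward}
If $\{K_\lambda\}_{\lambda\in\Lambda}$ is a decomposition of $\cM$ into independent
blocks, then the sets $A_\lambda\subseteq A$ and $B_\lambda\subseteq B$ defined by
$$
A_\lambda\cup B_\lambda=\bigcup_{c\in K_\lambda^*}\supp c
$$
form a decomposition of $\cC$ into independent subcontexts.
\end{theorem}
\begin{proof}
Let $q$ be the labelling given by Proposition~\ref{prop:blocks}, and put
$p(v)=q(e_v)$. To check~\eqref{eq:rule}, take a proper concept $c$ and an attribute
$a\in\supp c$. By~\eqref{eq:ops},
$$
(c\vee e_a)(a)=c(a)\wedge\top\neq\bot ,
$$
so $c\vee e_a\neq\one$ by Lemma~\ref{lem:supp}(a). Thus $c\vee e_a$ is a proper
concept above both $c$ and $e_a$, and $q(c)=q(e_a)=p(a)$. For an object
$b\in\supp c$, use $c\wedge e_b$ dually. Now~\eqref{eq:rule} and
Lemma~\ref{lem:supp}(b) show that $p$ agrees on linked pairs. By~\eqref{eq:rule}
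and $v\in\supp e_v$, we have $p^{-1}(\lambda)=A_\lambda\cup B_\lambda$, which is
non-empty because $K_\lambda^*$ is. Proposition~\ref{prop:sub} applies.\qed
\end{proof}

Together, the two theorems give the main result of~\cite{AMR} without the chain
condition.

\begin{corollary}\label{cor:main}
Let $\cC$ be a normalized context over a multi-adjoint frame on a complete lattice
$L$, whose conjunctors satisfy the boundary condition. The following statements are
equivalent:
\begin{itemize}
\item $\cC$ has a decomposition into independent subcontexts.
\item $\cM$ has a decomposition into independent blocks.
\item The link graph $\Gamma$ is disconnected.
\end{itemize}
Moreover, Theorems~\ref{th:forward} and~\ref{th:backward} give mutually inverse
bijections between the decompositions of $\cC$ into independent subcontexts and the
decompositions of $\cM$ into independent complete blocks.
\end{corollary}
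\begin{proof}
The first two statements are equivalent by the theorems. The first and the third
are equivalent by Proposition~\ref{prop:sub}. Both constructions
satisfy~\eqref{eq:rule}, and this rule determines each of $p$ and $q$ from the
other, by Lemma~\ref{lem:supp}(a) and (c). So the constructions are mutually
inverse.\qed
\end{proof}

This completes the proof. In~\cite{AMR}, the parts are described by different
formulas, and we now check that they define the same sets. Irreducible elements and
the chain condition enter only here, because one of those formulas is stated in
terms of irreducible elements.

A concept $m\neq\one$ is \emph{meet-irreducible} if $m=c\wedge d$ implies $m=c$ or
$m=d$. For $Y\subseteq A$, let $M_c^Y$ be the set of meet-irreducible concepts
$m\succeq c$ of the form $\alpha(a,x)$ with $a\in Y$.

\begin{proposition}\label{prop:formulas}
The sets in Theorem~\ref{th:backward} are
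\begin{align*}
A_\lambda&=\{a\in A\mid \alpha(a,x)\in K_\lambda^* \text{ for some } x\in L\},\\
B_\lambda&=\{b\in B\mid \beta(b,y)\in K_\lambda^* \text{ for some } y\in L\}.
\end{align*}
If $\cM$ satisfies the ascending chain condition, the blocks in
Theorem~\ref{th:forward} are
$$
K_\lambda=\Bigl\{c\in\cM\Bigm| c=\bigwedge M_c^{A_\lambda}\Bigr\}\cup\{\zero,\one\}.
$$
\end{proposition}
\begin{proof}
If $\alpha(a,x)$ is proper, then $x\neq\bot$, since $\alpha(a,\bot)=\one$. So $a$
lies in its support, and~\eqref{eq:rule} gives $q(\alpha(a,x))=p(a)$. As
$\alpha(a,\top)$ is proper, the formula for $A_\lambda$ follows. The one for
$B_\lambda$ is dual.

Assume the chain condition. A standard argument shows that $c=\bigwedge M_c^A$ for
every concept $c$. Indeed, a maximal counterexample $c$ cannot be the infimum of
the concepts strictly above it, so it belongs to every set of which it is the
infimum. It is therefore meet-irreducible. It is also an attribute concept, since
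$c=\bigwedge_{a\in A}\alpha(a,c(a))$ by~\eqref{eq:ops} and~\eqref{eq:alpha}. Then
$c\in M_c^A$, a contradiction.

Now let $c$ be proper. Each $\alpha(a,x)\in M_c^A$ is proper and comparable with
$c$, so $p(a)=q(\alpha(a,x))=q(c)$. Hence $M_c^{A_\lambda}$ equals $M_c^A$ if
$q(c)=\lambda$, and is empty otherwise. Its infimum is $c$ in the first case and
$\one\neq c$ in the second.\qed
\end{proof}

We close with two illustrations. The first revisits~\cite[Example~30]{AMR}.

\begin{example}
Let $L=\{0,0.2,\dots,1\}$, with the G\"odel and {\L}ukasiewicz conjunctors, and
consider the relation
$$
\begin{array}{c|cccc}
R&b_1&b_2&b_3&b_4\\\hline
a_1&0.6&0.8&0&0\\
a_2&0&0&0.4&0\\
a_3&0&0&0&1
\end{array}
$$
Use the {\L}ukasiewicz conjunctor at $(a_1,b_2)$ and the G\"odel conjunctor
elsewhere. The components of $\Gamma$ are $\{a_1,b_1,b_2\}$, $\{a_2,b_3\}$ and
$\{a_3,b_4\}$. There are four ways to group them into at least two parts. So, up to
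indexing, $\cC$ has four decompositions into independent subcontexts and $\cM$ has
four into independent complete blocks. If the {\L}ukasiewicz conjunctor is also
used at $(a_3,b_3)$, its zero-divisors link $a_3$ to $b_3$. Two components merge,
and one decomposition remains on each side.\qed
\end{example}

The second shows that the chain condition can fail even for a very small table.

\begin{example}
Let $L=[0,1]$ with the product conjunctor, $A=\{a_1,a_2\}$ and $B=\{b_1,b_2\}$. Put
$R(a_1,b_1)=1/2$, $R(a_2,b_2)=1$, and $R=0$ elsewhere. For $x\in[1/2,1]$, the
concept $\alpha(a_1,x)$ has value $1/(2x)$ at $b_1$ and $0$ at $b_2$. Letting $x$
decrease to $1/2$ produces an infinite ascending chain. Corollary~\ref{cor:main}
still applies: $\Gamma$ has two components, so $\cM$ decomposes into two
independent complete blocks.\qed
\end{example}

\section{Conclusions and future work}\label{sec:concl}

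For normalized contexts over a complete lattice, with conjunctors satisfying the
boundary condition, we have derived the decomposition theorem of~\cite{AMR} from
the supports of concepts, with no finiteness assumption. The decompositions into
independent subcontexts, and those into independent complete blocks, both
correspond to the ways of grouping the components of the link graph into at least
two parts. For a finite context, once it is known which conjunctors have
zero-divisors, a graph search finds these components in $O(|A|\,|B|)$ steps,
without computing any concept.

The link graph and the supports can also be defined when attributes, objects and
entries take their values in three different lattices. A natural next step is to
determine which conditions should replace normalization and the boundary condition
in that setting.

\end{document}
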